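# THE EXACT RANGE OF THE COMMUTATION PRINCIPLE FOR COUPLED VARIATIONAL PROBLEMS ON EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider several unknowns in a nonassociative Euclidean Jordan algebra, coupled by inner products along a signed graph. Coupled unknowns operator commute at every local maximum, for all spectral data and all weights of the prescribed signs, if and only if two conditions hold. The graph must be balanced and, if the algebra has an ideal of real symmetric matrices of order at least two, it must have no cycle of length five or more. For real symmetric matrices with a common spectrum and nonnegative weights, we determine the worst mean defect of commutation within an absolute factor. For projections of fixed rank we find its exact limit as the order grows.

**Key words.** Euclidean Jordan algebra, operator commutation, spectral set, signed graph, Peirce constant, local maximum

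**AMS subject classifications.** 15A18, 17C20, 49J53, 90C26

## 1. Introduction.

Let $\mathbb V$ be a Euclidean Jordan algebra (EJA). The basic example is the space $\mathcal S_n$ of real symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Write $\lambda(x)$ for the nonincreasing list of eigenvalues of $x\in\mathbb V$. A function is spectral if it depends on $x$ only through $\lambda(x)$, and a set is spectral if its indicator function is. Two elements $x,y$ operator commute if the multiplication operators $L_x,L_y$ commute. They *strongly commute* if $x=\sum\lambda_k(x)c_k$ and $y=\sum\lambda_k(y)c_k$ for a single ordered Jordan frame. Ramírez, Seeger, and Sossa [16, Theorem 2] proved the following principle.

**THEOREM 1.** *Let $a\in\mathbb V$, and let $\Omega\subseteq\mathbb V$ and $\Phi:\mathbb V\to\mathbb R$ be spectral. Every local extremum of $\langle a,\cdot\rangle+\Phi$ on $\Omega$ operator commutes with $a$.*

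This objective contains one unknown and one inner product. We ask how far the conclusion survives when there are more. Put $x_0=a$ and consider the problem

$$
\text{maximize}\quad \sum_{0\le i<j\le m}w_{ij}\langle x_i,x_j\rangle+\Phi(x_1,\dots,x_m)\quad\text{over }(x_1,\dots,x_m)\in\Omega, \tag{1}
$$

where $\Omega\subseteq\mathbb V^m$ and $\Phi$ depend only on $(\lambda(x_1),\dots,\lambda(x_m))$. We set $w_{ji}=w_{ij}$ and call $x_i,x_j$ *neighbors* if $w_{ij}\ne0$. Local minima are covered by changing signs. At a local maximum $(b_1,\dots,b_m)$, with $b_0=a$, Theorem 1 shows that $b_i$ operator commutes with the sum $\sum_{j\neq i} w_{ij}b_j$. The question is whether it operator commutes with each term.

Let $G$ be a graph on $\{0,\dots,m\}$ whose edges carry signs $\varepsilon_{ij}=\pm1$. Weights are *admissible* if $\varepsilon_{ij}w_{ij}\ge0$ on edges and $w_{ij}=0$ elsewhere. We say that *the commutation principle holds for $(\mathbb V,G)$* if neighbors operator commute at every local maximum of (1), for all admissible weights and all $a,\Omega,\Phi$. Theorem 1 is the case of a single edge. The graph is *balanced* if each cycle has an even number of negative edges. Cycles may have chords.

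In an associative algebra all elements operator commute. Our main result settles the other cases.

**THEOREM 2.** *Let $\mathbb V$ be a nonassociative EJA.*

(a) *If no ideal of $\mathbb V$ is isomorphic to $\mathcal S_n$ with $n\ge2$, then the commutation principle holds for $(\mathbb V,G)$ if and only if $G$ is balanced.*

(b) *If $\mathbb V$ has such an ideal, then the principle holds if and only if $G$ is balanced and has no cycle of length five or more.*

*If $\mathbb V$ is simple and the principle holds, then $b_i$ and $\varepsilon_{ij}b_j$ strongly commute at every local maximum whenever $w_{ij}\neq0$.*

Thus, with nonnegative weights, Theorem 1 extends to any number of complex Hermitian matrices. It extends to three unknown real symmetric matrices of order $n\ge2$, but not to four.

The size of the failure can be measured. In a simple EJA with the trace inner product, the *defect*

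$$
\delta(x,y):=\langle\lambda(x),\lambda(y)\rangle-\langle x,y\rangle
$$

is nonnegative, and it vanishes exactly when $x,y$ strongly commute [11]. For a nonincreasing vector $\nu$, let $\gamma(\nu)$ be the vector of gaps $\gamma_k(\nu)=\nu_k-\nu_{k+1}$, and put $\gamma(x)=\gamma(\lambda(x))$. When the weights are nonnegative and $\sum_{i<j}w_{ij}=1$, we call $\sum_{i<j}w_{ij}\delta(b_i,b_j)$ the *mean defect*. Let $\Delta(\nu)$ be its supremum over all $m$, all such problems (1) on $\mathcal S_n$, and all local maxima with $\lambda(b_0)=\dots=\lambda(b_m)=\nu$.

**THEOREM 3.** *Let $\mathbb V=\mathcal S_n$ with $n\ge 2$.*

(a) *If the weights are nonnegative, then every local maximum of (1) satisfies*
$$
\sum_{i<j}w_{ij}\,\delta(b_i,b_j)\le\frac32\sum_{i<j}w_{ij}\,\|\gamma(b_i)\|\,\|\gamma(b_j)\|.
$$

(b) *For every nonincreasing $\nu\in\mathbb R^n$ one has $\frac16\|\gamma(\nu)\|^2\le\Delta(\nu)\le\frac32\|\gamma(\nu)\|^2$.*

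(c) *Let $\nu_{k,n}$ be the spectrum of a projection of rank $k$, where $1\le k<n$. Then*
$$
\Delta(\nu_{k,n})\le\frac{k}{k+1}\qquad\text{and}\qquad\lim_{n\to\infty}\Delta(\nu_{k,n})=\frac{k}{k+1}.
$$

Theorem 1 has been extended to automorphism invariant data [4], to nonsmooth objectives [9], and to transformation groups [5]. Strong commutation at local extrema is studied in [8, 14]. These works relate a solution to a datum, a gradient, or a subgradient. They do not separate the terms of the sum $\sum_j w_{ij}b_j$.

When the weights are nonnegative and all spectra are fixed and equal, (1) is a consensus problem in the sense of [17]. The closest earlier results come from that subject. In rank two the isospectral sets are spheres, and for this case we claim no novelty. Spheres of dimension at least two have no spurious local maxima [13], whereas the circle has the twisted states on cycles of length at least five [18]. The theorem for spheres has been extended to real Stiefel manifolds [15]. Markdahl [12] showed that long cycles obstruct consensus on closed manifolds that are not simply connected, which includes the nontrivial isospectral sets in $\mathcal S_n$. He also showed that simple connectedness does not suffice. The present paper treats all ranks and arbitrary, possibly different, spectra. It identifies the exact class of graphs and bounds the failure independently of the graph.

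Section 2 contains the algebraic tools. Theorems 2 and 3 are proved in sections 3 and 4, and section 5 gives two applications.

## 2. Preliminary material.

The following facts can be found in [2, Chapters II–V]. An EJA is an orthogonal sum of simple ideals. On each of them the inner product is a positive multiple of the trace form $\operatorname{Tr}(x\circ y)$. The algebra is associative exactly when all these ideals have rank one.

Each bracket $[L_x,L_y]$ is a derivation. The exponentials of derivations generate a compact group $K$, the identity component of the automorphism group. This group preserves eigenvalues and inner products, and it is the product of the corresponding groups of the simple ideals. The derivations of $\mathcal S_n$ are the maps $X\mapsto[A,X]$ with $A$ skew-symmetric.

### 2.1. Stable families.

A family $(b_0,\dots,b_m)$ is *stable* for the weights $w$ if the identity of $K^{m+1}$ is a local maximum of

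$$
(g_0,\dots,g_m)\mapsto\sum_{i<j}w_{ij}\langle g_ib_i,g_jb_j\rangle. \tag{2}
$$

**LEMMA 4.** (a) *A local maximum of (1), completed by $b_0=a$, is a stable family. Conversely, every stable family arises in this way for suitable $a$ and $\Omega$, with $\Phi=0$.*

(b) *A family is stable if and only if its projection onto each simple ideal is stable.*

*Proof.* Replacing each $g_i$ by $g_0^{-1}g_i$ does not change (2). The family $(g_0^{-1}g_ib_i)_i$ begins with $a$ and has the same spectra as $b$. This proves the first assertion.

For the converse, take $a=b_0$ and $\Omega=\{x:\lambda(x_i)=\lambda(b_i),\ 1\le i\le m\}$. The automorphisms of a simple algebra act transitively on ordered Jordan frames [2, Theorem IV.2.5]. Hence an isospectral set in $\mathbb V$ is a finite union of compact $K$-orbits. Since orbit maps are open, every point of this set near $b_i$ has the form $g_ib_i$ with $g_i$ near the identity.

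For (b), note that (2) splits into one term for each simple ideal, and these terms depend on separate variables. ∎

From now on, $\mathbb V$ is simple, has rank $r\ge2$, and carries the trace form, unless stated otherwise. We shall also use *switching*: if $\eta_i=\pm1$, then $(b_i)$ is stable for $(w_{ij})$ exactly when $(\eta_ib_i)$ is stable for $(\eta_i\eta_jw_{ij})$.

### 2.2. Pairs of idempotents.

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition

$$
\mathbb V=\bigoplus_\alpha\mathbb Rc_\alpha\oplus\bigoplus_{\alpha<\beta}\mathbb V_{\alpha\beta}.
$$

The spaces $\mathbb V_{\alpha\beta}$ have a common dimension $d$, the Peirce constant. One has $d=1$ exactly when $\mathbb V\cong\mathcal S_r$. An element $z\in\mathbb V_{\alpha\beta}$ satisfies

$$
c_\alpha\circ z=c_\beta\circ z=\tfrac12z,\qquad z^2=\tfrac12\|z\|^2(c_\alpha+c_\beta), \tag{3}
$$

and is annihilated by the other members of the frame.

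The quadratic representation $U_x=2L_x^2-L_{x^2}$ obeys $U_{U_xy}=U_xU_yU_x$. If $x=\sum\lambda_\alpha c_\alpha$, then $U_x$ acts as $\lambda_\alpha^2$ on $c_\alpha$ and as $\lambda_\alpha\lambda_\beta$ on $\mathbb V_{\alpha\beta}$. Its trace as a linear map is therefore

$$
\operatorname{trace}U_x=\tfrac d2(\operatorname{Tr}x)^2+\left(1-\tfrac d2\right)\|x\|^2. \tag{4}
$$

For an idempotent $p$, put $p'=e-p$, where $e$ is the unit. The maps $U_p$, $\Pi_p:=U_e-U_p-U_{p'}$, and $U_{p'}$ are the orthogonal projections onto the eigenspaces of $L_p$ for $1$, $1/2$, and $0$. For idempotents $p,q$ of traces $k,l$, define

$$
\sigma(p,q):=\min\{\langle p,q'\rangle,\langle p',q\rangle\}=\min\{k,l\}-\langle p,q\rangle,
$$

$$
\psi(p,q):=\operatorname{trace}(\Pi_p\Pi_q)+d\,\bigl(kl-r\langle p,q\rangle\bigr). \tag{5}
$$

**LEMMA 5.** *With $\sigma=\sigma(p,q)$, one has*

$$
\psi(p,q)=2d\,\sigma\,(\sigma+|k-l|)+(d-2)\|\Pi_pq\|^2. \tag{6}
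$$

*Moreover, $\|\Pi_pq\|^2\le2\sigma$. If $k=l\ge1$, then $\|\Pi_pq\|^2\le2\sigma-2\sigma^2/k$.*

*Proof.* For idempotents $u,v$, the identity $U_u^2=U_u$ and (4) give

$$
\operatorname{trace}(U_uU_v)=\operatorname{trace}U_{U_uv}=\tfrac d2\langle u,v\rangle^2+\left(1-\tfrac d2\right)\|U_uv\|^2.
$$

Sum this over $u=e,p,p'$ and $v=e,q,q'$, with signs $+,-,-$ in each list. Since

$$
e\otimes e-p\otimes p-p'\otimes p'=p\otimes p'+p'\otimes p,
$$

the terms $\langle u,v\rangle^2$ add up to $2\langle p,q\rangle\langle p',q'\rangle+2\langle p,q'\rangle\langle p',q\rangle$. The signed sum of $\|U_uv\|^2$ over $u$ is $\|\Pi_pv\|^2$, and we have $\Pi_pe=0$ and $\Pi_pq'=-\Pi_pq$. Thus

$$
\operatorname{trace}(\Pi_p\Pi_q)=d\langle p,q\rangle\langle p',q'\rangle+d\langle p,q'\rangle\langle p',q\rangle+(d-2)\|\Pi_pq\|^2 .
$$

Formula (6) follows, because

$$
kl-r\langle p,q\rangle=\langle p,q'\rangle\langle p',q\rangle-\langle p,q\rangle\langle p',q'\rangle
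$$

and $\langle p,q'\rangle\langle p',q\rangle=\sigma(\sigma+|k-l|)$.

Next, $q'$ is idempotent, so

$$
\langle p,q'\rangle=\langle L_pq',q'\rangle=\|U_pq'\|^2+\tfrac12\|\Pi_pq\|^2.
$$

This identity and its analogue for $\langle p',q\rangle$ give the first inequality. If $k=l$, then $\sigma=\langle p,U_pq'\rangle\le\sqrt k\,\|U_pq'\|$, which gives the second. ∎

If $x=\sum\lambda_\alpha(x)c_\alpha$ and $p_k=c_1+\dots+c_k$, then

$$
x=\lambda_r(x)e+\sum_{k=1}^{r-1}\gamma_k(x)p_k. \tag{7}
$$

Expanding $y$ in the same way, with idempotents $q_l$, one obtains

$$
\delta(x,y)=\sum_{k,l=1}^{r-1}\gamma_k(x)\gamma_l(y)\,\sigma(p_k,q_l). \tag{8}
$$

## 3. Proof of the classification theorem.

### 3.1. A second-order inequality.

We sum second variations over an orthonormal basis. This device goes back to Lawson and Simons [10], and related averages are used in [13, 15]. The essential point here is the choice of variations. Each member of the family is moved by a derivation that depends on its ordered Jordan frame and not on its eigenvalues.

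**PROPOSITION 6.** *Let $(b_0,\dots,b_m)$ be stable, and expand each $b_i$ as in (7), with idempotents $p^i_k$. Then*

$$
\sum_{i<j}w_{ij}\sum_{k,l=1}^{r-1}\gamma_k(b_i)\gamma_l(b_j)\,\psi(p_k^i,p_l^j)\le0. \tag{9}
$$

*Proof.* Fix an ordered frame. For $h\in\mathbb V$ with Peirce components $h_{\alpha\beta}$, define the derivation

$$
D(h):=4\sum_{\alpha<\beta}[L_{h_{\alpha\beta}},L_{c_\alpha}].
$$

For $z\in\mathbb V_{\alpha\beta}$ with $\alpha<\beta$, the rules (3) give

$$
D(z)c_\alpha=z,\qquad D(z)c_\beta=-z,\qquad D(z)z=\|z\|^2(c_\beta-c_\alpha),
$$

and $D(z)$ annihilates the other members of the frame. Consequently,

$$
D(h)p_k=\sum_{\alpha\le k<\beta}h_{\alpha\beta}=\Pi_{p_k}h. \tag{10}
$$

Let $h$ run over an orthonormal basis of $\mathbb V$. Since $D$ is linear in $h$, the operator $\sum_hD(h)^2$ does not depend on the basis. A basis adapted to the Peirce decomposition yields

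$$
\sum_hD(h)^2p_k=d\sum_{\alpha\le k<\beta}(c_\beta-c_\alpha)=d\,(ke-rp_k). \tag{11}
$$

Let $D_i(h)$ be the derivation attached to the frame of $b_i$. By (10), (11), and (5),

$$
\sum_h\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\left\langle \exp(tD_i(h))p^i_k,\ \exp(tD_j(h))p^j_l\right\rangle=2\psi(p^i_k,p^j_l).
$$

For each $h$, the function (2) has a nonpositive second derivative at $t=0$ along $g_i=\exp(tD_i(h))$. Sum over $h$ and insert (7). The terms containing $e$ are constant in $t$, and (9) follows. ∎

**COROLLARY 7.** *Let a family be stable for nonnegative weights. Then all neighbors strongly commute in each of the following cases:*

(i) $d\ge2$;

(ii) $\mathbb V=\mathcal S_n$ *and all neighbors commute;*

(iii) $\mathbb V=\mathcal S_n$ *and $\gamma_k(b_i)\gamma_k(b_j)=0$ for all $k$ and all neighbors $b_i,b_j$.*

*Proof.* We claim that $\psi\ge2\sigma^2$ in every term of (9) with a nonzero coefficient. In case (i), this is immediate from (6). In case (ii), such a term involves spectral projections $p,q$ of commuting matrices, so $\Pi_pq=0$. In case (iii), such a term has $|k-l|\ge1$, and one uses $\|\Pi_pq\|^2\le2\sigma$. Hence $\sigma=0$ in all these terms, and (8) gives $\delta(b_i,b_j)=0$ for neighbors. ∎

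### 3.2. Real symmetric matrices and short cycles.

In $\mathcal S_n$, operator commutation is ordinary commutation. The next proof tests stationarity against the commutator of two distinguished matrices. This is the direction of Brockett's double bracket flow [1].

**LEMMA 8.** *Let $(X,Z,Y_1,\dots,Y_N)$, with $N\ge 0$, be a stable family in $\mathcal S_n$ for the objective*

$$
c\langle X,Z\rangle+\sum_{j=1}^N\langle Y_j,s_jX+t_jZ\rangle,\qquad c\ge0,\quad s_j,t_j>0.
$$

*Then all neighbors commute.*

*Proof.* Put $M_j=s_jX+t_jZ$. Stationarity in $Y_j$ and in $X$ gives $[Y_j,M_j]=0$ and

$$
c[X,Z]+\sum_js_j[X,Y_j]=0. \tag{12}
$$

Fix $j$ and choose an orthonormal basis in which $Y_j=\operatorname{diag}(y_\alpha)$ and $M_j=\operatorname{diag}(\omega_\alpha)$. Rotating $Y_j$ through an angle $\theta$ in the plane $(\alpha,\beta)$ changes the objective by $-(y_\alpha-y_\beta)(\omega_\alpha-\omega_\beta)\sin^2\theta$. By stability, every term of the Frobenius product

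$$
\langle[X,Y_j],[X,Z]\rangle=\frac1{t_j}\langle[X,Y_j],[X,M_j]\rangle=\frac1{t_j}\sum_{\alpha,\beta}(y_\alpha-y_\beta)(\omega_\alpha-\omega_\beta)X_{\alpha\beta}^2
$$

is therefore nonnegative. Pairing (12) with $[X,Z]$ shows that $c[X,Z]=0$ and that

$$
(y_\alpha-y_\beta)X_{\alpha\beta}=0 \tag{13}
$$

whenever $\omega_\alpha\ne\omega_\beta$.

Now let $E$ be an eigenspace of $M_j$. Let $R\in SO(E)$, extended by the identity on $E^\perp$. Replacing $Y_j$ by $RY_jR^T$ preserves the objective value. For $R$ near the identity, the new family is therefore stable and satisfies (12). Subtracting the two instances of (12) gives

$$
[X,\,Y_j-RY_jR^T]=0.
$$

By analyticity, this holds for all $R\in SO(E)$. Averaging over $R$, we find that $X$ commutes with the traceless part of $Y_j|_E$, extended by zero. Thus (13) also holds when $\omega_\alpha=\omega_\beta$. Hence $[X,Y_j]=0$, and $[Z,Y_j]=0$ by symmetry. ∎

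**PROPOSITION 9.** *Let a family in $\mathcal S_n$ be stable for nonnegative weights. If the graph of positive weights has no cycle of length five or more, then all neighbors strongly commute.*

*Proof.* By Corollary 7(ii), it suffices to prove commutation. Each edge lies in a block $B$ of the graph, that is, a bridge or a maximal 2-connected subgraph. The subfamily indexed by $B$ is stable. Indeed, a perturbation $(g_i)_{i\in B}$ extends to the whole graph by applying $g_i$ to every branch attached to $B$ at $i$, and this leaves the terms outside $B$ unchanged.

We check that $B$ is either the complete graph $K_4$ or a graph covered by Lemma 8. This is clear for a bridge. Otherwise, let $C$ be a longest cycle of $B$. If $C$ contains all vertices of $B$, then $B$ is a triangle, a square with at most one chord, or $K_4$.

Suppose instead that some vertex lies outside $C$. By 2-connectivity, every such vertex lies on a path that meets $C$ exactly at its two distinct ends. Maximality of $C$ forces $C$ to be a square, the ends to be opposite, and the path to have length two. Two outside vertices attached to different opposite pairs would create a 6-cycle. So $B$ contains a spanning complete bipartite graph $K_{2,N}$ with $N\ge3$. An edge inside the part of size $N$ would create a 5-cycle. Hence Lemma 8 applies.

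It remains to treat $K_4$, with vertices labeled $0,1,2,3$. Choose $\rho_1,\rho_2,\rho_3>0$ with $\rho_i\rho_j=w_{ij}$ for $1\le i<j\le3$, and put $S(x)=\sum_{i=1}^3\rho_ix_i$. On the orbits of the $b_i$,

$$
\sum_{1\le i<j\le3}w_{ij}\langle x_i,x_j\rangle=\tfrac12\|S(x)\|^2+\text{constant}.
$$

Let $Z=S(b)$. Every $Z'$ in the orbit of $Z$ satisfies

$$
\langle Z',S(x)\rangle-\langle Z,S(b)\rangle\le\tfrac12\|S(x)\|^2-\tfrac12\|S(b)\|^2.
$$

Consequently, $(b_0,Z,b_1,b_2,b_3)$ is stable for the objective of Lemma 8 with $c=0$, $s_j=w_{0j}$, and $t_j=\rho_j$. Thus $b_0$ commutes with $b_1,b_2,b_3$. Any vertex can play the role of $0$, so the proof is complete. ∎

### 3.3. Two counterexamples.

**PROPOSITION 10.** *Let $\mathbb V$ be simple of rank at least two. On any cycle with weights $\pm1$ and an odd number of negative edges, there is a stable family in which no neighbors operator commute.*

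*Proof.* Let $N\ge 3$ be the length of the cycle. After switching, the objective is

$$
\sum_{j=0}^{N-2}\langle x_j,x_{j+1}\rangle-\langle x_{N-1},x_0\rangle.
$$

The eigenvalues of this quadratic form are $\cos((2s+1)\pi/N)$, $s\in\mathbb Z$. It is therefore at most $\cos(\pi/N)\sum\|x_j\|^2$.

Take $u=c_1-c_2$ and $v\in\mathbb V_{12}$ with $\|v\|^2=2$. The family

$$
b_j=\cos(j\pi/N)\,u+\sin(j\pi/N)\,v
$$

attains the bound, so it is stable. For neighbors, $[L_{b_i},L_{b_j}]=\pm\sin(\pi/N)[L_u,L_v]$. This is nonzero because $[L_u,L_v]u=-v$. ∎

The second example places twisted states [18] in several planes at once. We must show that they remain stable under all rotations of $\mathbb R^n$.

**PROPOSITION 11.** *Let $\nu\in\mathbb R^n$ be nonincreasing, with gaps $\gamma_k$. Let $\Gamma$ be a nonempty set of indices with $\gamma_k>0$, no two of them consecutive. On a cycle of length $N\ge5$ with unit weights, there is a stable family $(X_j)_{j\in\mathbb Z/N}$ in $\mathcal S_n$ such that*

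$$
\lambda(X_j)=\nu,\qquad[X_j,X_{j+1}]\ne0,\qquad\delta(X_j,X_{j+1})=\sin^2(\pi/N)\sum_{k\in\Gamma}\gamma_k^2 .
$$

*Proof.* Put $\varphi=2\pi/N$ and $\mu=\cos\varphi\in(0,1)$. Partition $\{1,\dots,n\}$ into the pairs $\{k,k+1\}$, $k\in\Gamma$, and singletons. Let $X_j$ be block diagonal, with entry $\nu_k$ on a singleton $\{k\}$ and with block

$$
\frac{\nu_k+\nu_{k+1}}2\,I_2+\frac{\gamma_k}2\begin{pmatrix}\cos j\varphi&\sin j\varphi\\ \sin j\varphi&-\cos j\varphi\end{pmatrix}
$$

on a pair. The three displayed properties follow from a $2\times2$ computation.

The mean $\bar X$ of the $X_j$ is scalar on each block, and

$$
X_{j-1}+X_{j+1}=2\mu X_j+2(1-\mu)\bar X.
$$

This matrix commutes with $X_j$, so the family is a critical point on the product of the orbits. Conjugate $X_j$ by $\exp(tA_j)$, with $A_j$ skew-symmetric, and put $Z_j=[A_j,X_j]$. Half the second derivative of the objective at $t=0$ is

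$$
\sum_j\langle Z_j,Z_{j+1}\rangle-\mu\sum_j\|Z_j\|^2-(1-\mu)\sum_j\langle Z_j,[A_j,\bar X]\rangle. \tag{14}
$$

This expression splits over the matrix blocks.

*Diagonal blocks.* Singletons contribute nothing. If $\theta_j$ is the $(k+1,k)$ entry of $A_j$, then the pair $\{k,k+1\}$ contributes $-\mu\gamma_k^2\sum_j(\theta_{j+1}-\theta_j)^2$. This is negative unless $\theta_j$ is independent of $j$.

*Off-diagonal blocks.* Let the part $J$ precede the part $J'$, and let $B_j$ be the $(J,J')$ block of $A_j$. The corresponding block of $Z_j$ is $-M_jB_j$, where

$$
M_jB:=X_j^{J}B-BX_j^{J'}
$$

and superscripts denote diagonal blocks. Each $M_j$ is self-adjoint and positive semidefinite, since its eigenvalues are $\nu_\alpha-\nu_\beta$ with $\alpha\in J$ and $\beta\in J'$. The mean of the $M_j$ is a scalar $g\ge0$, and the $(J,J')$ block of $[A_j,\bar X]$ is $-gB_j$.

If $g=0$, then all $M_j$ vanish and there is no contribution. Otherwise, set $B=(Ng)^{-1}\sum_jM_jB_j$. The discrete Fourier transform shows that any cyclic sequence $(W_j)$ with mean $\bar W$ satisfies

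$$
\sum_j\langle W_j,W_{j+1}\rangle\le\mu\sum_j\|W_j\|^2+(1-\mu)N\|\bar W\|^2.
$$

Apply this to $W_j=M_jB_j$. The contribution of the block to (14) is at most

$$
(1-\mu)\Big(Ng^2\|B\|^2-g\sum_j\langle B_j,M_jB_j\rangle\Big)=-(1-\mu)\,g\sum_j\langle B_j-B,M_j(B_j-B)\rangle.
$$

This is negative unless $M_jB_j=M_jB$ for all $j$.

Hence (14) is nonpositive, and it vanishes only if $Z_j=[A,X_j]$ for a single skew-symmetric $A$. These directions are tangent to the orbit of the family under simultaneous conjugation, on which the objective is constant. The Hessian is negative definite on the normal spaces of this compact orbit. A tubular neighborhood argument shows that the orbit consists of local maxima. ∎

*Proof of Theorem 2.* Let $\mathbb V$ be a nonassociative EJA. Operator commutation can be checked in each simple ideal, and it is automatic in rank one. By Lemma 4, we need only study stable families in the simple ideals of rank at least two.

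If $G$ is balanced, then $\varepsilon_{ij}=\eta_i\eta_j$ for suitable vertex signs [6], so switching makes the weights nonnegative. Corollary 7(i) and Proposition 9 then prove sufficiency in (a) and (b). They also prove the last assertion, because $x,y$ strongly commute exactly when $-x,-y$ do.

If $G$ is unbalanced, apply Proposition 10 to a cycle with an odd number of negative edges, and set the other weights to zero. If $G$ is balanced and has a cycle of length at least five, switch and apply Proposition 11 in the same way, inside an ideal isomorphic to $\mathcal S_n$. Lemma 4 turns these stable families into local maxima of (1). ∎

## 4. Proof of the bounds on the defect.

We now take $\mathbb V=\mathcal S_n$, so that $d=1$, and prove Theorem 3.

### 4.1. Upper bounds and a first lower bound.

Lemma 5 gives $\psi\ge2\sigma(\sigma+|k-l|-1)$. Therefore

$$
\sigma-\tfrac12\psi\le\sigma\,(2-|k-l|-\sigma)\le C_{kl}:=\begin{cases}1,&k=l,\\ 1/4,&|k-l|=1,\\ 0,&|k-l|\ge2.\end{cases}
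$$

Combining (8) and (9), we get

$$
\sum_{i<j}w_{ij}\delta(b_i,b_j)\le\sum_{i<j}w_{ij}\,\gamma(b_i)^TC\,\gamma(b_j).
$$

The symmetric matrix $C$ has row sums at most $3/2$, hence norm at most $3/2$. This proves (a) and the upper bound in (b).

For the lower bound in (b), we may assume $\gamma(\nu)\ne0$. Either the odd or the even indices carry at least half of $\|\gamma(\nu)\|^2$. Apply Proposition 11 with $N=5$ to the indices of that parity with positive gap, and use $\sin^2(\pi/5)>1/3$.

For projections of rank $k$, one has $\delta=\sigma$, and Lemma 5 gives $\psi\ge2(1+1/k)\sigma^2-2\sigma$. By (9) and Jensen's inequality, the mean defect $\bar\sigma$ satisfies $(1+1/k)\bar\sigma^2\le\bar\sigma$. This is the upper bound in (c).

### 4.2. A family that approaches the constant $k/(k+1)$.

We build a stable configuration on a continuous graph and then discretize it. A similar scheme produces integrality gaps for Max-Cut in [3].

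Fix $k$ and $0<\tau<1/(k+1)$. Let $\Xi,\Xi'$ be independent $n\times k$ matrices with independent standard Gaussian entries, and put $\Theta=\sqrt{1-\tau}\,\Xi+\sqrt\tau\,\Xi'$. Let $P,Q$ be the projections onto the column spaces of $\Xi,\Theta$. Both are uniformly distributed on the set $\mathcal G$ of projections of rank $k$. Their joint law is symmetric and invariant under orthogonal conjugation.

Define $T$ on $L^2(\mathcal G)$ by $(Tf)(P)=\mathbb E[f(Q)\mid P]$. This is a compression of the Gaussian noise operator, which multiplies the Hermite component of degree $s$ by $(1-\tau)^{s/2}$ [7, Chapter 4]. Hence $T$ is a compact, positive semidefinite contraction. We let it act entrywise on $L^2(\mathcal G;\mathcal S_n)$.

Invariance under the stabilizer $O(k)\times O(n-k)$ of $P$ gives

$$
\mathbb E[Q\mid P]=\mu P+(1-\mu)\tfrac kn I_n \tag{15}
$$

for some constant $\mu$. Thus $T$ acts as $\mu$ on the functions $P\mapsto\langle H,P\rangle$ with $\operatorname{tr}H=0$. We call these functions *linear*.

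As $n\to\infty$, the matrices $\Xi^T\Xi/n$, $\Theta^T\Theta/n$, and $\Xi^T\Theta/n$ tend in probability to $I_k$, $I_k$, and $\sqrt{1-\tau}\,I_k$. So the $k$ largest eigenvalues of $PQP$ tend to $1-\tau$. Since $\|\Pi_PQ\|^2=2\operatorname{tr}(PQ-PQPQ)$, bounded convergence and (6) give

$$
\mu\to1-\tau,\qquad\mathbb E\,\sigma(P,Q)\to k\tau,\qquad\mathbb E\,\psi(P,Q)\to2k\tau\bigl((k+1)\tau-1\bigr)<0. \tag{16}
$$

Fix any $n\ge k+2$ large enough that $\mu>(1-\tau)^2$ and $\mathbb E\,\psi(P,Q)<0$. For $\xi\in L^2(\mathcal G;\mathcal S_n)$, put

$$
\mathcal Q(\xi):=\langle\xi,T\xi\rangle-\mu\|\xi\|^2.
$$

Call $\xi$ *tangent* if $\Pi_P\,\xi(P)=\xi(P)$ almost everywhere.

**LEMMA 12.** *If $\xi$ is tangent, then $\mathcal Q(\xi)\le0$. Equality holds only if $\xi(P)=[A,P]$ for a fixed skew-symmetric matrix $A$.*

*Proof. Step 1.* Let $f\in L^2(\mathcal G)$ be orthogonal to the constant and the linear functions. As a function of $\Xi$, it is invariant under right multiplication by $O(k)$, and so are its Hermite components. The odd components therefore vanish. The component of degree two has the form $\langle H,\Xi\Xi^T-kI_n\rangle$. By invariance, $\mathbb E[\Xi\Xi^T\mid P]=nP$, so $f$ is orthogonal to this component, which must vanish too. Hence $\langle f,Tf\rangle\le(1-\tau)^2\|f\|^2$.

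It follows that $\mathcal Q(\zeta)\le0$ whenever $\mathbb E\,\zeta=0$, with equality only if all entries of $\zeta$ are linear.

*Step 2.* For $H\in\mathcal S_n$, let $\xi_H(P)=\Pi_PH$. For fixed $P$, the map $H\mapsto\Pi_P\,\mathbb E[\Pi_QH\mid P]$ commutes with the stabilizer of $P$. Conjugation by $2P-I_n$ fixes the kernel of $\Pi_P$ and negates its range, so the map vanishes on that kernel. The range $\mathbb R^k\otimes\mathbb R^{n-k}$ is absolutely irreducible under the stabilizer. The map thus equals $\kappa\Pi_P$, where $\kappa$ is independent of $P$ by invariance. Taking traces, and using (15), we find

$$
\kappa\,k(n-k)=\mathbb E\operatorname{trace}(\Pi_P\Pi_Q),\qquad\mu\,k(n-k)=n\,\mathbb E\langle P,Q\rangle-k^2.
$$

By (5), $(\kappa-\mu)k(n-k)=\mathbb E\,\psi(P,Q)<0$.

Write $\xi=\xi_H+\zeta$, with $\zeta$ tangent and orthogonal to all fields $\xi_{H'}$. Since $\langle\zeta,\xi_{H'}\rangle=\langle\mathbb E\,\zeta,H'\rangle$, we have $\mathbb E\,\zeta=0$. Also, $\langle\zeta,T\xi_H\rangle=\kappa\langle\zeta,\xi_H\rangle=0$. Therefore

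$$
\mathcal Q(\xi)=(\kappa-\mu)\|\xi_H\|^2+\mathcal Q(\zeta)\le0.
$$

*Step 3.* If equality holds, then $\xi(P)=\mathcal L(P)$ for a linear map $\mathcal L:\mathcal S_n\to\mathcal S_n$ with $\mathcal L(I_n)=0$. Fix a unit vector $u$. By tangency, the quadratic form $v\mapsto u^T\mathcal L(vv^T)u$ has zero trace on every $k$-dimensional subspace of $u^\perp$. Since $k<n-1$, it vanishes on $u^\perp$. The relation $\mathcal L(I_n)=0$ then gives $u^T\mathcal L(uu^T)u=0$ as well. So for each unit vector $v$, one has $\mathcal L(vv^T)=zv^T+vz^T$ for some $z\perp v$.

Take an orthonormal basis $(v_\alpha)$, with corresponding vectors $(z_\alpha)$. Because $\mathcal L(I_n)=0$, the matrix $A=\sum z_\alpha v_\alpha^T$ is skew-symmetric. Moreover, $\mathcal L(X)=[A,X]$ for all $X$ that are diagonal in this basis. As the basis is arbitrary, $\mathcal L(X^2)=2X\circ\mathcal L(X)$ for every $X$. By polarization, $\mathcal L$ is a derivation, which proves the claim. ∎

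For a measurable map $X:\mathcal G\to\mathcal G$, let

$$
\mathcal F(X):=\langle X,TX\rangle=\mathbb E\langle X(P),X(Q)\rangle.
$$

Let $\iota$ be the identity map of $\mathcal G$, and let $\mathcal O=\{g\iota:g\in K\}$. Distances between maps are taken in $L^2$.

**LEMMA 13.** *There are $\rho,\vartheta>0$ such that*

$$
\mathcal F(X)\le\mathcal F(\iota)-\vartheta\operatorname{dist}(X,\mathcal O)^2
$$

*for all measurable $X:\mathcal G\to\mathcal G$ with $\operatorname{dist}(X,\mathcal O)\le\rho$.*

*Proof.* Write $X=\iota+\xi$. Then $\operatorname{tr}\xi(P)=0$ and $2\langle\iota,\xi\rangle=-\|\xi\|^2$. So (15) gives the exact identity

$$
\mathcal F(X)-\mathcal F(\iota)=\mathcal Q(\xi). \tag{17}
$$

Suppose that the lemma is false. Since $\mathcal F(gX)=\mathcal F(X)$ for $g\in K$, there are then maps $X_j=\iota+t_ju_j$ having $\iota$ as a nearest point in $\mathcal O$, such that

$$
\|u_j\|=1,\qquad 0<t_j\to0,\qquad\liminf\mathcal Q(u_j)\ge0.
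$$

Each $u_j$ is orthogonal to all fields $P\mapsto[A,P]$ with $A$ skew-symmetric. Passing to a subsequence, we may assume that $u_j$ converges weakly to some $u$, which has the same property.

The relation $X_j^2=X_j$ reads $Pu_j+u_jP-u_j=-t_ju_j^2$, and the right side tends to zero in $L^1$. Hence $Pu+uP=u$, which means that $u$ is tangent. Compactness of $T$ gives $\langle u,Tu\rangle\ge\mu>0$. Thus $u\ne0$, and $\mathcal Q(u)\ge0$ because $\|u\|\le1$. This contradicts Lemma 12. ∎

*End of the proof of Theorem 3.* Choose $0<\epsilon<\rho$ with $\epsilon^2<\vartheta\rho^2$. Up to a null set, partition $\mathcal G$ into cells $C_0,\dots,C_m$ of positive measure and diameter at most $\epsilon$. If $X$ takes a constant value $x_i\in\mathcal G$ on each $C_i$, then

$$
\mathcal F(X)=\sum_{i<j}w_{ij}\langle x_i,x_j\rangle+\text{constant},\qquad w_{ij}:=2\operatorname{Prob}(P\in C_i,\ Q\in C_j),
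$$

and $\sum_{i<j}w_{ij}\le1$.

Maximize $\mathcal F$ over the compact set of such step maps within distance $\rho$ of $\mathcal O$. One of them is within $\epsilon$ of $\iota$, and by (17) its value is at least $\mathcal F(\iota)-\epsilon^2$. By Lemma 13, a maximizer $X$ is therefore at distance less than $\rho$ from $\mathcal O$, and $\mathcal F(X)\le\mathcal F(\iota)$. Since the distance constraint is inactive, the values $b_0,\dots,b_m$ of $X$ form a stable family. They satisfy

$$
\sum_{i<j}w_{ij}\delta(b_i,b_j)=k-\mathcal F(X)\ge k-\mathcal F(\iota)=\mathbb E\,\sigma(P,Q)>0.
$$

Rescaling the weights to sum to one does not decrease the left side. By Lemma 4 and (16), $\liminf_n\Delta(\nu_{k,n})\ge k\tau$. Letting $\tau\uparrow1/(k+1)$ completes the proof of (c). ∎

## 5. Applications.

The first application is a version with several unknowns of the distance problem in [16, Proposition 10].

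**PROPOSITION 14.** *Let $\mathbb V$ be simple, with the trace form, and let the weights be nonnegative. If $\mathbb V\cong\mathcal S_n$ with $n\ge2$, assume that the graph of positive weights has no cycle of length five or more. Fix $x_0=b_0=a$, and let $(b_1,\dots,b_m)$ be a local minimum of*

$$
\sum_{0\le i<j\le m}w_{ij}\|x_i-x_j\|^2
$$

*on a product $\Omega_1\times\dots\times\Omega_m$ of spectral sets. Then $\|b_i-b_j\|=\|\lambda(b_i)-\lambda(b_j)\|$ for all neighbors. If each $\Omega_i$ prescribes a single spectrum, then the local minimum is global.*

*Proof.* The function $\|\cdot\|^2$ is spectral, so this is a problem of the form (1). Neighbors strongly commute, by Theorem 2 in rank at least two and trivially in rank one. Both assertions now follow from

$$
\|x-y\|^2=\|\lambda(x)-\lambda(y)\|^2+2\delta(x,y). \qquad ∎
$$

In particular, suppose that all spectra equal $\lambda(a)$ and that the graph of positive weights is connected. Then the only local minimum is $b_1=\dots=b_m=a$. This holds on every connected graph for the complex and quaternionic Grassmannians and flag manifolds, and for the octonionic projective plane, each embedded as an isospectral set.

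The second application shows that, for real subspaces, the obstruction disappears when neighbors have different dimensions.

**PROPOSITION 15.** *Let the weights be nonnegative, and let $k_0,\dots,k_m$ be ranks such that $k_i\ne k_j$ whenever $w_{ij}>0$. Then every local maximum of $\sum_{i<j}w_{ij}\operatorname{tr}(P_iP_j)$ over projections $P_i\in\mathcal S_n$ of ranks $k_i$ is global. At such a point, the ranges of any two neighbors are nested.*

*Proof.* A local maximum is a stable family, and Corollary 7(iii) applies. Hence $\operatorname{tr}(P_iP_j)=\min\{k_i,k_j\}$ for all neighbors. This is the largest possible value, and it is attained only when one range contains the other. ∎
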